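# Beyond the Tabular Case: Sharp Horizon Exponents for Backward Training of Realisable Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic policy gradient trains the epochs of a finite-time Markov decision process (MDP) backwards, each from its own start distribution. For tabular policies its cost is polynomial in the horizon $H$. We study low-dimensional parametrisations that are only assumed to contain an optimal policy. Suppose that there are $A$ actions and that, along this policy, the start distributions cover one another up to an integer factor $C\ge2$. We prove that the minimax number of episodes for accuracy $\epsilon\le1/80$ and policy classes of capacity $d$ is
$$d\,\epsilon^{-2}\exp\big(2\sqrt{H\ln A\ln C}\big),$$
up to logarithms and factors polynomial in $A,C,H$. In particular, no algorithm is polynomial in the horizon.

The rate is attained by training about $\sqrt H$ blocks of epochs backwards, and the epochs within a block simultaneously. For general classes this upper bound is statistical, since it maximises an empirical objective. For aggregated softmax policies with a fixed number of groups we give a gradient method of cost $\exp(O(\sqrt H))$. We also determine the exponents under weaker coverage and under approximate realisability.

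## 1 Introduction

The global convergence of policy gradient (PG) methods is well understood when every state-action pair has its own parameter (Agarwal et al., 2021; Mei et al., 2020). For finite-time MDPs, Klein et al. (2024) compared two ways of organising the training. Simultaneous PG updates all epochs together. Dynamic PG, a gradient version of policy search by dynamic programming (PSDP; Bagnell et al., 2003), trains epoch $h$ from a start distribution $\mu_h$ once all later epochs are frozen. With tabular softmax policies and exact gradients, they obtain an explicit bound of order $H^3$ for the dynamic scheme. They close by asking how the advantage of backward training carries over to low-dimensional parametrisations.

Polynomial guarantees for general policy classes rest on a completeness condition: the class must approximately contain the greedy improvement of the policies met during training (Kakade & Langford, 2002; Scherrer, 2014). A more natural requirement is *realisability*, which only asks the class to contain an optimal policy. For finite horizons, Bhandari & Russo (2024, Sec. 5.4) showed that realisability, together with conditions on coverage and on the one-step problems, excludes suboptimal stationary points. Their result gives no rate.

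The rates known under realisability are exponential in $H$. Importance sampling over whole trajectories costs $A^H$ (Kearns et al., 1999). The closest work is that of Krishnamurthy et al. (2025). They prove an exponential lower bound for all algorithms with restarts when realisability fails. Under realisability they show that PSDP can amplify adversarial one-step errors exponentially, and they leave open whether another algorithm is efficient.

This article answers that question negatively and identifies the rate. Assume realisability, and assume that the optimal policy started from any $\mu_h$ has state distribution at most $C\mu_t$ at each later epoch $t$. Then the horizon enters the minimax sample complexity through the factor $\exp(2\sqrt{H\ln A\ln C})$, up to polynomial terms (Theorems 3.2 and 4.1). Neither of the two schemes above achieves this rate (Proposition 3.4). Training $L$ epochs together costs a factor $A^L$, and every freezing step multiplies errors by $C$. The optimal schedule balances these costs with blocks that become linearly shorter towards the end of the horizon.

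The lower bound holds even for softmax policies that ignore the state. A bound of order $4^{\sqrt H}/H$ remains when the $\mu_h$ are generated by the uniform policy, as Klein et al. (2024) suggest, and dominate every transition law up to a constant (Corollary 4.2). We also vary the two assumptions. If coverage holds only from epoch $0$, with constant at least $4$, the rate is $A^{H/2}$ (Theorem 4.3). If realisability holds only up to an error $\zeta\to0$ with $\ln(1/\zeta)=o(\sqrt H)$, the logarithm of the sample complexity is asymptotic to $H\ln A\ln C/\ln(1/\zeta)$ (Theorem 4.4).

Several ingredients come from earlier work. The estimator within a block is that of Kearns et al. (1999), and the recursion between blocks is that of PSDP. Cutting the horizon into $\sqrt H$ pieces also underlies the algorithm for linear value functions discussed by Kane et al. (2023). Combination locks hidden behind large state spaces appear in Sekhari et al. (2021), and geometrically shrinking signals in Wang et al. (2021).

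Krishnamurthy et al. (2025) cancel the signal of a lock by placing decoy states in the start distributions. Their policy class is suboptimal on the decoys, which realisability forbids. In our construction the class is optimal everywhere, and the cancellation comes from the learner's own mistakes in the next block.

## 2 Finite-time horizon MDPs and policy search with restarts

We consider epochs $h=0,\dots,H-1$, finite state spaces $\mathcal S_h$, an action set $\mathcal A$ of size $A$, rewards $r_h(s,a)\in[0,1]$ and transitions $p_h(\cdot|s,a)$. The value of a policy $\pi$ from epoch $h$ is $V_h^\pi$, and the optimal value is $V_h^*$. A distribution in the argument denotes an average.

Start distributions $\mu_0,\dots,\mu_{H-1}$ are given. In one *episode* the learner selects $h$, receives $S_h\sim\mu_h$ and acts until the end, observing states and rewards. It does not know $p$ or $r$. Finally it returns a policy $\hat\pi$, whose error is
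$$\operatorname{err}(\hat\pi)=V_0^*(\mu_0)-V_0^{\hat\pi}(\mu_0).$$
Algorithms may be randomised and may return any policy, including a history-dependent one. Our upper bounds only sample from the $\mu_h$.

Throughout, $A,C,H\ge2$ and $d\ge1$ are integers, $0<\epsilon\le1/80$ and $c_0=1/20000$. The notation $\tilde O(X)$ means $O(X\ln X)$ with an absolute constant.

**Parametrisations.** A softmax parametrisation has the form $\pi^{\theta_h}(a|s)\propto\exp f_h(\theta_h,s,a)$. Let $\Pi_h$ be the set of its greedy rules $s\mapsto\arg\max_af_h(\theta_h,s,a)$, with fixed tie-breaking, and let $\Pi=\Pi_0\times\dots\times\Pi_{H-1}$. Any other classes of deterministic rules are allowed as well.

**Assumption 2.1 (capacity).** For all $h$ and $n$, the rules in $\Pi_h$ produce at most $(2nA)^d$ different action vectors on any $n$ states.

Log-linear policies with $k$ features satisfy this with $d=2k$, because $n\binom A2$ linear forms on $\mathbb R^k$ have at most $(nA^2)^k$ sign patterns. The simplest example is the *aggregated softmax*. Here a known map $g$ sorts the states into $d$ groups and $f_h(\theta_h,s,a)=\theta_h(g(s),a)$, so that $|\Pi_h|\le A^d$.

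**Assumption 2.2.** There is a policy $\bar\pi\in\Pi$ with the following two properties.

1. *Realisability up to $\zeta$:* $V_h^*(\mu_h)-V_h^{\bar\pi}(\mu_h)\le\zeta$ for all $h$.
2. *Coverage:* if $S_h\sim\mu_h$ and $\bar\pi$ is followed, then $\mathbb P(S_t=s)\le C\mu_t(s)$ for all $h<t\le H-1$ and all $s$.

The realisable case is $\zeta=0$. Coverage follows from the much stronger *pushforward condition* $p_h(\cdot|s,a)\le C\mu_{h+1}$ for all $h,s,a$ (Xie & Jiang, 2021).

The minimax sample complexity $N^*_\zeta$ is the smallest $n$ with the following property. For all state spaces, start distributions and classes satisfying Assumption 2.1, some algorithm using at most $n$ episodes has $\mathbb E[\operatorname{err}(\hat\pi)]\le\epsilon$ on every MDP satisfying Assumption 2.2.

**Block dynamic training.** Choose checkpoints $0=h_0<\dots<h_K=H$. Block $j$ consists of the epochs $h_j\le h<h_{j+1}$ and has length $L_j$.

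> **Algorithm 1: Block dynamic policy search**
>
> For $j=K-1,\dots,0$:
>
> 1. Run $n$ episodes from $\mu_{h_j}$. Act uniformly at random in block $j$ and follow the frozen policy $\hat\pi$ afterwards. Denote the states, actions and returns by $s_h^i$, $a_h^i$ and $\hat R^i$.
> 2. On block $j$, let $\hat\pi$ maximise
> $$\hat J_j(\pi)=\frac{A^{L_j}}n\sum_{i=1}^n\hat R^i\prod_{h=h_j}^{h_{j+1}-1}\pi_h(a_h^i|s_h^i)$$
> over $\Pi_{h_j}\times\dots\times\Pi_{h_{j+1}-1}$, and freeze it.

The choice $K=1$ is simultaneous training and $K=H$ is dynamic training. For softmax policies, the gradient of $\hat J_j$ is an importance-weighted REINFORCE estimator.

## 3 Convergence of block dynamic training

The proofs for Sections 3.1 and 3.2 are in Appendix B.

### 3.1 General parametrisations

The policy $\bar\pi$ need not be the best response to an imperfect frozen continuation. It is still an admissible competitor, and coverage limits how much the continuation can hurt it. This gives a bound for any choice of checkpoints.

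**Lemma 3.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies
$$\mathbb E[\operatorname{err}(\hat\pi)]\le\sum_{j=0}^{K-1}C^j\Big(\zeta+17H^{3/2}\sqrt{dA^{L_j}\ln(2nA)/n}\Big).$$
Coverage is needed only between consecutive checkpoints.

Block $j$ therefore has price $A^{L_j}C^{2j}$, and we equalise these prices. For $b\ge2$ put
$$\Phi_b=\exp\big(2\sqrt{H\ln b\ln C}\big).$$
The *$b$-schedule* uses the lengths $L_j=\lceil\log_b(\Phi_bC^{-2j})\rceil$ for $j=0,1,\dots$ until the horizon is filled, and shortens the last block if necessary.

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold with $\zeta=0$. Algorithm 1 with the $A$-schedule uses at most $Hn$ episodes and satisfies
$$\mathbb E[\operatorname{err}(\hat\pi)]\le17H^{5/2}\sqrt{dA\,\Phi_A\ln(2nA)/n}.$$
Hence $N_0^*=\tilde O(AH^6d\,\Phi_A/\epsilon^2)$.

### 3.2 Gradient ascent for the aggregated softmax

Theorem 3.2 does not say how to maximise $\hat J_j$. For the aggregated softmax, gradient ascent suffices once the policy is given a memory that is erased at each checkpoint.

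At epoch $h$ of block $j$, let $u=(g(s_{h_j}),a_{h_j},\dots,a_{h-1},g(s_h))$ be the history since the checkpoint. We use the softmax policy with logits $\theta_h(u,a)$. Let $u_h^i$ be the history of episode $i$ at epoch $h$, and let $n_u$ be the number of episodes with $u_h^i=u$.

> **Algorithm 2: Dynamic PG with checkpoints**
>
> Run Algorithm 1 with step 2 replaced as follows. For $h=h_{j+1}-1,\dots,h_j$:
>
> 1. For every history $u$ at epoch $h$ with $n_u>0$, set
> $$q(u,a)=\frac1{Hn_u}\sum_{i:\,u_h^i=u,\ a_h^i=a}\hat R^i\prod_{t=h+1}^{h_{j+1}-1}\pi^{\theta_t}(a_t^i|u_t^i).$$
> 2. Starting at $\theta_h=0$, take $T$ gradient ascent steps of size $1$ on $\sum_{u,a}\pi^{\theta_h}(a|u)q(u,a)$. Freeze $\theta_h$.

At most $n$ histories are visited per epoch, so a gradient step takes $O(nA)$ arithmetic operations.

**Theorem 3.3.** Let the aggregated softmax with $d$ groups satisfy Assumption 2.2 with $\zeta=0$. Algorithm 2 with the $dA$-schedule uses at most $Hn$ episodes and $HT$ gradient steps, and
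$$\mathbb E[\operatorname{err}(\hat\pi)]\le17H^{5/2}\sqrt{\frac{dA\ln(A)\,\Phi_{dA}}n}+\frac{2dA^3H^2\,\Phi_{dA}}T .$$

For fixed $d,A,C,\epsilon$ the total cost is $\exp(O(\sqrt H))$. For $d=1$ the exponent of the sample complexity equals that of Theorem 3.2.

### 3.3 Comparison of the algorithms

Both extreme schedules have exponential cost.

**Proposition 3.4.** Consider the aggregated softmax and MDPs satisfying Assumption 2.2 with $\zeta=0$.

1. Suppose an algorithm starts all its episodes from $\mu_0$, as simultaneous PG does, and uses at most $c_0dA^{H-1}/\epsilon^2$ of them. Then its expected error exceeds $\epsilon$ on some such MDP.
2. Let $d=1$, $C\ge5$ and $H\ge4$. Consider dynamic PG with exact gradients and uniform initialisation, taking $N_h$ steps of size $\eta_h>0$ at epoch $h$. There is such an MDP with $2(C+2)$ states per epoch on which its error is at least $1/16$ whenever $\eta_{H-2}N_{H-2}\le(C/4)^{H-3}$.

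Part 1 is proved in Appendix C and part 2 in Appendix D. Part 2 is an analogue, for actual gradient steps, of Krishnamurthy et al. (2025, Thm. 8).

## 4 Lower bounds for arbitrary algorithms

We now show that the rate of Theorem 3.2 cannot be improved by more than polynomial factors. The proofs are in Appendix C.

In the hard MDP every epoch has a secret right action, and the horizon is cut into blocks. The learner cannot distinguish *risky* states from *decoys*. A wrong action in block $j$ settles the outcome of the episode. It costs $\Delta_j$ in a risky state and nothing in a decoy. If the block is completed correctly, both kinds of state lead to a risky state of the next block. The right action is thus optimal everywhere.

Risky states and decoys occur in the ratio $1:(C-1)$ in the start distributions. After a restart in block $j$, a mistake in that block therefore costs $\Delta_j/C$ on average. A learner who completes the block will almost certainly fail in the next one, at cost $\Delta_{j+1}$. We choose $\Delta_{j+1}=\Delta_j/C$, so the two outcomes have the same law. Information appears only when all of block $j+1$ is guessed correctly, and the signal then has size at most $\Delta_{j+1}$. These are exactly the two costs in Lemma 3.1.

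**Theorem 4.1.** There is a finite state space, with all $\mu_h$ uniform and an aggregated softmax with $d$ groups, for which the following holds. Every algorithm using at most
$$\frac{c_0}{AC^3}\cdot\frac{d\,\Phi_A}{\epsilon^2}$$
episodes has expected error greater than $\epsilon$ on some MDP satisfying Assumption 2.2 with $\zeta=0$. In this MDP $\bar\pi$ is optimal in every state, only the last epoch is rewarded, and the pushforward condition holds with constant $C+2$.

Together with Theorem 3.2 this gives
$$\ln N_0^*=2\sqrt{H\ln A\ln C}+\ln\frac d{\epsilon^2}+O\Big(\ln(ACH)+\ln\ln\frac d\epsilon\Big).$$

**Start distributions generated by the uniform policy.** Suppose now that all episodes begin at $\mu_0$. Let $\nu_h$ be the law of $S_h$ under uniformly random actions. The learner can sample from $\nu_h$ but is not told this law.

**Corollary 4.2.** Consider MDPs with three actions that satisfy $p_h(\cdot|s,a)\le12\nu_{h+1}$ for all $h,s,a$, and for which the aggregated softmax with $d$ groups has a greedy policy that is optimal in every state. Expected error $\epsilon$ requires more than $c_0d\,4^{\sqrt H}/(16H\epsilon^2)$ episodes in the worst case. For fixed $d$ and $\epsilon$, the minimax number of episodes is $\exp(\Theta(\sqrt H))$.

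**Coverage from the first epoch only.** The usual distribution mismatch coefficient only concerns trajectories that begin at $\mu_0$. Under this weaker condition one intermediate checkpoint is already optimal.

**Theorem 4.3.** Let $\zeta=0$, $H\ge3$ and $C\ge4$, and require coverage in Assumption 2.2 only for $h=0$. The resulting minimax sample complexity $N$ satisfies
$$\frac{c_0d\,A^{\lfloor(H-1)/2\rfloor}}{\epsilon^2}<N=\tilde O\Big(\frac{C^2H^3d\,A^{\lceil H/2\rceil}}{\epsilon^2}\Big).$$
The lower bound holds even if every policy is covered from $\mu_0$ with constant $4$.

**Approximate realisability.** An approximation error is amplified at each checkpoint, so it limits the number of blocks that can be used. The next result shows that this limit applies to all algorithms.

**Theorem 4.4.** Let $K$ be an integer with $1\le K\le H-1$.

1. If $\zeta\le\epsilon C^{-K}/2$, then $N^*_\zeta=\tilde O\big(H^4d\,A^{\lceil H/K\rceil}C^{2K}/\epsilon^2\big)$.
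2. If $\zeta\ge20\epsilon C^{-K}$, then $N^*_\zeta>c_0d\,A^{\lfloor(H-1)/K\rfloor}/\epsilon^2$.

In particular, fix $A,C,d,\epsilon$ and let $H\to\infty$ with $\zeta\to0$ and $\ln(1/\zeta)=o(\sqrt H)$. Then
$$\ln N^*_\zeta=(1+o(1))\,\frac{H\ln A\ln C}{\ln(1/\zeta)}.$$

**Comparison.** In Corollary 4.2 random actions explore the whole MDP, and with $d=1$ every one-epoch problem is a three-armed bandit. The difficulty therefore comes neither from exploration nor from local optima of the one-epoch objectives. Under a pushforward condition, realisability of the optimal $Q$-function is enough for polynomial sample complexity (Xie & Jiang, 2021, for discounted MDPs). Realisability of the optimal policy is not.

## 5 Conclusion and Future Work

Backward training remains valuable beyond the tabular case, provided that it is applied to blocks of epochs. Under realisability and coverage it lowers the worst-case number of episodes from order $A^H$ to $\exp(2\sqrt{H\ln A\ln C})$, and no algorithm does better by more than polynomial factors. A polynomial guarantee for general parametrisations must assume more than these two properties.

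Our gradient method is limited to aggregated policies. We do not know whether the optimal rate can be reached efficiently for other classes, given only a solver for the one-epoch problems. Under the pushforward condition with constant $C\ge4$, our bounds place the exponent between $2\sqrt{H\ln A\ln(C-2)}$ and $2\sqrt{H\ln A\ln C}$. Its exact value is open.

## A Preliminary results

We use two standard facts (Boucheron et al., 2013). Let $\sigma_i$ be independent random signs. For independent identically distributed $Z_i$ and a finite class of functions, symmetrisation gives
$$\mathbb E\max_f\Big|\sum_i(f(Z_i)-\mathbb Ef(Z_i))\Big|\le2\,\mathbb E\max_f\Big|\sum_i\sigma_if(Z_i)\Big|.$$
For a set of at most $G$ vectors $v$, the maximal inequality gives $\mathbb E\max_v|\sum_i\sigma_iv_i|\le\max_v\|v\|_2\sqrt{2\ln(2G)}$.

Fix a block of length $L$ and a frozen continuation. Let $J(\pi)$ be the value of playing $\pi$ in the block and the continuation afterwards, starting from the distribution at the block's checkpoint. Let $\hat J$ be the estimator of Algorithm 1. Let $\Gamma$ be a set of deterministic policies for the block, which may depend on the history within it. Write $X_i(\pi)$ for the indicator that all $L$ actions of episode $i$ in the block agree with $\pi$.

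**Lemma A.1.** Suppose that, for every sample, $(X_i(\pi))_{i\le n}$ takes at most $G$ values as $\pi$ ranges over $\Gamma$. Let $\beta\ge0$, and let $\hat\pi$ be a data-dependent mixture of policies in $\Gamma$ with $\hat J(\hat\pi)\ge\max_\Gamma\hat J-\beta$. Then
$$\mathbb E\big[\max_\Gamma J-J(\hat\pi)\big]\le\beta+12H\sqrt{A^L\ln(2G)/n}.$$

*Proof.* Put $\Lambda=\ln(2G)$ and $m=nA^{-L}$. If $m<4\Lambda$ the bound exceeds $H$, so assume $m\ge4\Lambda$. The actions are uniform, hence $\mathbb EX_i(\pi)=A^{-L}$ and $\mathbb E[X_i(\pi)\hat R^i]=A^{-L}J(\pi)$.

Let $Y=\mathbb E\max_\Gamma\sum_iX_i(\pi)$. The two facts above, applied to the indicators, give
$$Y\le m+\sqrt{8\Lambda Y}\le m+Y/2+4\Lambda,$$
so $Y\le4m$. Now apply them to $X_i(\pi)\hat R^i$, which lies between $0$ and $HX_i(\pi)$. This gives
$$\mathbb E\max_\Gamma|\hat J-J|\le\frac Hm\sqrt{8\Lambda Y}\le H\sqrt{32\Lambda/m}.$$
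Both $J$ and $\hat J$ are linear in mixtures. Therefore $\max_\Gamma J-J(\hat\pi)\le\beta+2\max_\Gamma|\hat J-J|$, and $2\sqrt{32}<12$. ∎

The next lemma is a version of the bandit bound of Mei et al. (2020) that allows ties.

**Lemma A.2.** Let $q\in[0,1]^A$ and $f(\theta)=\sum_a\pi^\theta(a)q(a)$, where $\pi^\theta$ is the softmax of $\theta$. After $T$ gradient ascent steps of size $1$ from $\theta=0$, we have $\max_aq(a)-f(\theta)\le2A^2/T$.

*Proof.* We have $\partial_af=\pi^\theta(a)(q(a)-f)$. With $\bar v=\sum_a\pi^\theta(a)v_a$,
$$|v^\top\nabla^2f\,v|=\Big|\sum_a\pi^\theta(a)(q(a)-f)(v_a-\bar v)^2\Big|\le\|v\|_2^2.$$
Each step therefore gains at least $\|\nabla f\|_2^2/2$.

Fix a maximiser $a^*$ of $q$. If its logit is a largest one, then its partial derivative is a largest one too. By induction $\pi^\theta(a^*)\ge1/A$ at all steps. The errors $\delta_t$ thus satisfy $\delta_{t+1}\le\delta_t-\delta_t^2/(2A^2)$. As long as they are positive, this implies $1/\delta_{t+1}\ge1/\delta_t+1/(2A^2)$. ∎

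## B Proofs of Section 3

*Proof of Lemma 3.1.* Let $J_j$ be the objective $J$ for block $j$ with the learned continuation. Put
$$\xi_j=J_j(\bar\pi)-J_j(\hat\pi),\qquad e_j(s)=V^*_{h_j}(s)-V^{\hat\pi}_{h_j}(s)\ge0.$$
Let $\bar e_j$ be the average of $e_j$ under $\mu_{h_j}$, and set $e_K=\bar e_K=0$.

Playing $\bar\pi$ in block $j$ and optimally afterwards is at least as good as playing $\bar\pi$ throughout. Consequently
$$J_j(\bar\pi)\ge V^{\bar\pi}_{h_j}(\mu_{h_j})-\mathbb E^{\bar\pi}_{\mu_{h_j}}\big[e_{j+1}(S_{h_{j+1}})\big]\ge V^*_{h_j}(\mu_{h_j})-\zeta-C\bar e_{j+1}.$$
The second step uses Assumption 2.2 and $e_{j+1}\ge0$. Hence $\bar e_j\le\zeta+\xi_j+C\bar e_{j+1}$, which gives
$$\operatorname{err}(\hat\pi)\le\sum_{j<K}C^j(\zeta+\xi_j).\tag{1}$$

Condition on the data of the later blocks and apply Lemma A.1 with $\beta=0$ and $G=(2nA)^{dL_j}$. Since $\ln(2G)\le2dH\ln(2nA)$ and $12\sqrt2<17$, the claim follows. ∎

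*Proof of Theorem 3.2.* We first check that the $b$-schedule fills the horizon with blocks of positive length. Put $x=\ln\Phi_b$. By monotonicity,
$$\sum_{j\ge0}\frac{(x-2j\ln C)_+}{\ln b}\ge\int_0^\infty\frac{(x-2u\ln C)_+}{\ln b}\,du=\frac{x^2}{4\ln b\ln C}=H.$$
So the schedule is well defined. It has at most $H$ blocks, and
$$b^{L_j}C^{2j}\le b\,\Phi_b.\tag{2}$$
Inserting (2) with $b=A$ into Lemma 3.1 proves the error bound.

This bound is at most $\epsilon$ if $n\ge Y\ln(2nA)$, where $Y=289AH^5d\,\Phi_A/\epsilon^2$. The choice $n=\lceil2Y\ln(2AY)\rceil$ suffices. ∎

*Proof of Theorem 3.3.* Fix block $j$ and write $L=L_j$. Let $\Gamma$ consist of all deterministic policies that depend on the history $u$. It contains $\bar\pi$. Along its own trajectories such a policy is determined by one action for each sequence of at most $L$ groups. We may thus take $G=A^{Ld^L}$, so that $\ln(2G)\le2Hd^L\ln A$. The learned softmax policy is a mixture of elements of $\Gamma$, obtained by drawing one action independently for each history.

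To bound its optimisation error, define for a history $u$ at epoch $h$
$$w(u)=\sum_{i:\,u_h^i=u}\hat R^i\prod_{t=h}^{h_{j+1}-1}\pi^{\theta_t}(a_t^i|u_t^i).$$
Let $w^*(u)$ be the maximum of this expression over all history-dependent rules. Both vanish if $n_u=0$. Otherwise $w(u)=Hn_u\sum_a\pi^{\theta_h}(a|u)q(u,a)$. Before the last epoch of the block we also have
$$Hn_u\,q(u,a)=\sum_{g'}w(u,a,g'),\qquad w^*(u)=\max_a\sum_{g'}w^*(u,a,g'),$$
where $g'$ runs over the groups. At the last epoch, $w^*(u)=Hn_u\max_aq(u,a)$. Lemma A.2 yields
$$w^*(u)-w(u)\le\frac{2A^2Hn_u}T+\max_a\sum_{g'}(w^*-w)(u,a,g'),$$
where the second term is absent at the last epoch.

The counts of the successors of $u$ sum to $n_u$. Backward induction therefore gives $w^*(u)-w(u)\le2A^2Hn_u(h_{j+1}-h)/T$. Now $\hat J_j$ is $A^L/n$ times the sum of $w$ over the histories at epoch $h_j$. So Lemma A.1 applies with $\beta=2A^{L+2}HL/T$.

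The memory is erased at checkpoints, so $V^{\hat\pi}_{h_j}$ is a function of the state and (1) remains valid. We obtain
$$\mathbb E[\operatorname{err}(\hat\pi)]\le\sum_jC^j\Big(17H^{3/2}\sqrt{(dA)^{L_j}\ln(A)/n}+\frac{2A^{L_j+2}HL_j}T\Big).$$
Conclude with (2) for $b=dA$, together with $K\le H$ and $\sum_jL_j=H$. ∎

## C Proofs of Section 4

### C.1 MDPs with hidden types

All hard instances have the following form. The state space is $[d]\times[M]$ at every epoch, and every $\mu_h$ is uniform. The first coordinate is the group, which is constant during an episode. The second coordinate is a label.

Each state has one of four types: risky ($\mathsf R$), decoy ($\mathsf D$), won ($\mathsf W$) or lost ($\mathsf L$). For each epoch we prescribe rational proportions of the types, listed in this order. The types are assigned to the labels uniformly at random with these proportions, independently across epochs and groups.

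For every group $i$ and epoch $h\le H-2$, an independent uniform action $a_h^*(i)$ is called *right*. All other actions are *wrong*. The policy $\bar\pi\in\Pi$ plays the right actions.

The law of the next type depends only on the epoch, the current type and whether the action is right. The next state is uniform among the states of that type in the same group. Types $\mathsf W$ and $\mathsf L$ never change. To *settle with deficit $\delta$* means to move to $\mathsf W$ with probability $1/2-\delta$ and to $\mathsf L$ otherwise. At epoch $H-1$ the proportions are $(0,0,\frac12,\frac12)$ and type $\mathsf W$ earns reward $1$. All other rewards are zero.

Fix a group and its right actions. Let $v_h(\mathbf a)$ be the probability of reward when the action sequence $\mathbf a=(a_h,\dots,a_{H-2})$ is played from a uniform state of this group at epoch $h$. By symmetry, the optimal value $v^*$ from a uniform state at epoch $0$ is the same for all groups and all outcomes of the random choices. Put $\Delta=20\epsilon\le1/4$.

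**Lemma C.1.** Suppose that all $v_h(\mathbf a)$ lie in $[\frac14,\frac12]$ and that, for some $B>0$, the following conditions hold.

- (a) For every start epoch $h$ that the algorithm may use, there are $\bar v_h\in[\frac14,\frac12]$, $\delta_h\ge0$ and $I_h\subseteq\{h,\dots,H-2\}$, not depending on the right actions, with
$$|v_h(\mathbf a)-\bar v_h|\le\delta_h\,\mathbf 1\{a_t\text{ is right for all }t\in I_h\},\qquad\delta_h^2A^{-|I_h|}\le\Delta^2/B.$$
- (b) If $a_0$ is wrong, then $v_0(\mathbf a)\le v^*-\Delta/4$.

Then, for suitable $M$, every algorithm using at most $n=\lfloor c_0dB/\epsilon^2\rfloor$ episodes has expected error greater than $\epsilon$ on some instance.

*Proof.* Append a test episode in which $\hat\pi$ is played from $\mu_0$. Its expected return is $\mathbb E[V_0^{\hat\pi}(\mu_0)]$, where the expectation includes the random instance.

*Step 1: removing the labels.* Let $\alpha$ be the smallest positive proportion. Generate the instance by giving the states internal names with fixed types, and applying a uniform permutation for each epoch and group to obtain the labels.

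At any visit, the internal name repeats an earlier one of the same epoch and group with probability at most $n/(\alpha M)$. If it is new, its label is uniform among the unused labels, whatever its type. This law is within total variation distance $n/M$ of the uniform law on $[M]$.

The $n+1$ episodes can therefore be coupled with an *ideal process*, in which all labels are independent and uniform, with failure probability at most $2H(n+1)^2/(\alpha M)$. Choose $M$ so that this is less than $\epsilon/4$ and all type counts are integers.

In the ideal process, nothing observed during an episode before its reward depends on the types in that episode. Given the right actions, the past, and the current group, labels and actions, the reward is therefore Bernoulli with mean $v_h(\mathbf a)$.

*Step 2: the information about one group.* Let $P$ be the joint law of the right actions, the algorithm's randomness and the training data in the ideal process. Define $P_i$ in the same way, except that rewards in group $i$ are Bernoulli with mean $\bar v_h$. Under $P_i$ the right actions of group $i$ are independent of everything the algorithm sees. In this group the indicator in (a) thus has conditional mean $A^{-|I_h|}$.

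For Bernoulli laws with $y\in[\frac14,\frac12]$,
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2.$$
Each episode falls into group $i$ with probability $1/d$. The chain rule and (a) give
$$\mathrm{KL}(P_i\|P)\le\frac nd\cdot\frac{16}3\cdot\frac{\Delta^2}B\le\frac{16\cdot400}{3\cdot20000}<\frac18 .$$
By Pinsker's inequality, the total variation distance between $P_i$ and $P$ is at most $1/4$.

*Step 3: the test episode.* Suppose that the test episode falls into group $i$. Under $P_i$ its first action is wrong with probability $1-1/A\ge1/2$. Under $P$ this probability is thus at least $1/4$. By (b), and since always $v_0\le v^*$, the ideal expected return is at most $v^*-\Delta/16=v^*-5\epsilon/4$.

Returns lie in $[0,1]$, so Step 1 shows that the true expected error, averaged over the instances, exceeds $\epsilon$. ∎

### C.2 The main construction

Divide the epochs $0,\dots,H-2$ into $K\ge1$ blocks of lengths $L_0,\dots,L_{K-1}\ge1$. Let block $K$ be empty, so $L_K=0$. Put $\Delta_j=\Delta C^{-j}$. The proportions are
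$$\frac{(C,0,1,1)}{C+2}\ \text{ at epoch }0,\qquad\frac{(1,C-1,1,1)}{C+2}\ \text{ at epochs }1,\dots,H-2.\tag{3}$$
In block $j$ the types $\mathsf R$ and $\mathsf D$ move as follows.

| Action | From $\mathsf R$ | From $\mathsf D$ |
|---|---|---|
| wrong | settle with deficit $\Delta_j$ | settle with deficit $0$ |
| right, before the block's last epoch | to $\mathsf R$ | to $\mathsf D$ |
| right, at the last epoch of block $j<K-1$ | to $\mathsf R$ | to $\mathsf R$ |
| right, at epoch $H-2$ | settle with deficit $0$ | settle with deficit $0$ |

**Lemma C.2.** In these MDPs $\bar\pi$ is optimal in every state, Assumption 2.2 holds with $\zeta=0$, and the pushforward condition holds with constant $C+2$. Lemma C.1 applies with $B=\min_{0\le k\le K}A^{L_k}C^{2k}$.

*Proof.* Every trajectory from $\mathsf R$ or $\mathsf D$ settles exactly once, with a nonnegative deficit. Under $\bar\pi$ this deficit is zero. Actions are irrelevant in $\mathsf W$ and $\mathsf L$. Hence $\bar\pi$ is optimal everywhere and $v^*=1/2$.

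Start $\bar\pi$ from $\mu_h$. At a later epoch $t\le H-2$ the type has one of the two laws in (3), and the state is uniform given its type. Its density with respect to $\mu_t$ is therefore at most $C$. At epoch $H-1$ the density is at most $2\le C$. The pushforward bound holds because every type that can be entered has proportion at least $1/(C+2)$.

Let $\rho=C/(C+2)\ge1/2$ be the total proportion of $\mathsf R$ and $\mathsf D$. For $h\le H-2$ we have $v_h(\mathbf a)=1/2-\rho D$, where $D$ is the mean deficit given a start in one of these two types. Let $h\ge1$ lie in block $j$. There are three cases.

- The first wrong action lies in block $j$. The type is then $\mathsf R$ with probability $1/C$, so $D=\Delta_j/C=\Delta_{j+1}$.
- The first wrong action lies in a block $k>j$. The type is then $\mathsf R$, so $D=\Delta_k$.
- No action is wrong, and $D=0$.

In all cases $0\le D\le\Delta_{j+1}$. Moreover $D=\Delta_{j+1}$ unless every action in block $j+1$ is right. So (a) holds with $\bar v_h=1/2-\rho\Delta_{j+1}$, $\delta_h=\Delta_{j+1}$ and $I_h$ equal to block $j+1$.

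For $h=0$ there are no decoys. Here $0\le D\le\Delta_0$, and $D=\Delta_0$ unless all of block $0$ is right. This gives (a) with $\bar v_0=1/2-\rho\Delta_0$, $\delta_0=\Delta_0$ and $I_0$ equal to block $0$. It also gives (b). Finally, $v_{H-1}=1/2$, so (a) holds there with $\delta_{H-1}=0$. ∎

*Proof of Theorem 4.1.* It remains to choose blocks with $B\ge\Phi_A/(AC^3)$. Let
$$\lambda=\frac{\ln C}{\ln A},\qquad\kappa=\sqrt{H/\lambda}-\frac12-\frac1{2\lambda}.$$
Then $C^{2(\kappa-1)}=\Phi_A/(AC^3)$. If $\kappa<1$, a single block suffices because $B\ge1$.

Otherwise take $K=\lfloor\kappa\rfloor$ and $L_k=\lceil2\lambda(K-k)\rceil$ for $k<K$. Their sum is at most
$$\lambda K(K+1)+K=\lambda\Big(K+\frac12+\frac1{2\lambda}\Big)^2-\frac{(\lambda+1)^2}{4\lambda}\le H-1.$$
Enlarge block $0$ until the sum equals $H-1$. For every $k\le K$ we then have $A^{L_k}C^{2k}\ge C^{2K}\ge\Phi_A/(AC^3)$. ∎

*Proof of Proposition 3.4, part 1.* Use the construction with one block. Condition (a) is needed only for $h=0$, where it holds with $B=A^{H-1}$. ∎

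### C.3 The variants

*Proof of Corollary 4.2.* Take the MDPs of Theorem 4.1 with $A=C=2$, so that $\Phi_A/(AC^3)=4^{\sqrt H}/16$. Add a third action $\circ$ that moves to a uniformly random state of $[d]\times[M]$. At epochs $h\le H-2$ give reward $0$ to $\circ$ and reward $1$ to the two original actions. At epoch $H-1$ all three actions have the original reward.

The uniform policy plays $\circ$ with probability $1/3$, so $\nu_{h+1}\ge\mu_{h+1}/3$. Every transition law is at most $4\mu_{h+1}\le12\nu_{h+1}$.

The original optimal values are nonnegative and have uniform average $1/2$. Backward induction shows that the new optimal values are the old ones plus $H-1-h$. The gaps $V_h^*-Q_h^*$ of the original actions are unchanged, and $\circ$ has gap at least $1/2$ before the last epoch. In particular, $\bar\pi$ remains optimal everywhere.

An episode of the new MDP can be simulated by at most $H$ episodes of the old one, by restarting at epoch $h+1$ whenever $\circ$ is played at an epoch $h\le H-2$. Convert a policy for the new MDP by following it until it first chooses $\circ$ and acting arbitrarily from then on.

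The error of a policy is the expected sum of the gaps along its trajectory. In the old MDP this sum never exceeds $\Delta\le1/4$, which is less than the gap of $\circ$. So the conversion does not increase the error, and Theorem 4.1 gives the lower bound.

For the upper bound, apply Theorem 3.2 with start distributions $\nu_h$, $A=3$ and $C=12$. A start from $\nu_h$ is produced by $h$ uniform actions. ∎

*Proof of Theorem 4.3.* The upper bound is Lemma 3.1 with $K=2$ and $h_1=\lfloor H/2\rfloor$. It uses coverage only from epoch $0$ to epoch $h_1$.

For the lower bound, divide $0,\dots,H-2$ into two blocks of length at least $\ell=\lfloor(H-1)/2\rfloor$. Put $\tau=A^{-H}$. The proportions are

- $(\frac12,0,\frac14,\frac14)$ at epoch $0$,
- $(\frac14,\frac14,\frac14,\frac14)$ in the rest of block $0$,
- $(\tau,0,\frac{1-\tau}2,\frac{1-\tau}2)$ in block $1$.

A wrong action settles with deficit $\Delta$ from $\mathsf R$ and with deficit $0$ from $\mathsf D$. A right action preserves the type, except at the last epoch of a block. There $\mathsf R$ settles with deficit $0$ and, in block $0$, $\mathsf D$ moves to $\mathsf R$.

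As before, $\bar\pi$ is optimal everywhere and $v^*=1/2$. A trajectory from $\mu_0$ never meets a decoy, so it never meets type $\mathsf R$ in block $1$. All types it can meet have proportion at least $1/4$. Every policy is thus covered from $\mu_0$ with constant $4$.

We have $v_0=1/2-\Delta/2$ unless all of block $0$ is right. For the other epochs $h$ of block $0$, a first mistake in block $0$ is paid by the risky quarter of the states. A first mistake in block $1$ is paid by the quarter that started as decoys. So $v_h=1/2-\Delta/4$ unless all of block $1$ is right. In both cases the deviation is at most $\Delta$. For $h$ in block $1$ we have $|v_h-1/2|\le\tau\Delta$, and we take $I_h=\emptyset$. Lemma C.1 now applies with $B=A^\ell$. ∎

*Proof of Theorem 4.4.* For part 1, apply Lemma 3.1 with $K$ blocks of length at most $\lceil H/K\rceil$, and use $\sum_{j<K}C^j\le C^K$. The terms containing $\zeta$ contribute at most $\epsilon/2$. The stated number of episodes makes the remaining terms at most $\epsilon/2$.

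For part 2, use the construction of Appendix C.2 with $K$ blocks of length at least $\lfloor(H-1)/K\rfloor$. Change the last row of the table so that both types settle with deficit $\Delta_K$. From $\mathsf R$ and $\mathsf D$ the policy $\bar\pi$ now has value $1/2-\Delta_K$, and no policy exceeds $1/2$. Since $\Delta_K=20\epsilon C^{-K}\le\zeta$, realisability holds up to $\zeta$. The proof of coverage is unchanged.

In the case distinction of Lemma C.2, the third case becomes $D=\Delta_K$. After a start at $h\ge1$ in the last block we thus have $D=\Delta_K$ for all action sequences, and may take $\delta_h=0$. Condition (a) is unchanged for the other start epochs, so it holds with
$$B=\min_{k<K}A^{L_k}C^{2k}\ge A^{\lfloor(H-1)/K\rfloor}.$$
A wrong first action loses at least $\rho(\Delta-\Delta_K)\ge\Delta/4$, which is (b). Lemma C.1 proves part 2.

For the asymptotic statement, both parts can be applied with values $K=\log_C(1/\zeta)+O(1)$. These satisfy $K\to\infty$ and $K=o(\sqrt H)$. The logarithms of both bounds are therefore $(1+o(1))H\ln A/K$. ∎

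## D Example

We prove part 2 of Proposition 3.4. Take the construction of Appendix C.2 with $d=1$, $M=2(C+2)$ and blocks of length one. Replace the deficits by
$$\Delta_0=\tfrac14,\qquad\Delta_h=\tfrac14(4/C)^{h-1}\quad(1\le h\le H-2).$$
The verification of Assumption 2.2 does not depend on the values of the deficits.

Let $x_h$ be the probability that the trained policy gives to the right action at epoch $h$. Let $D_h$ be its mean deficit from a risky state at that epoch, and put $D_{H-1}=0$. Then $D_h\ge(1-x_h)\Delta_h$. For $1\le h\le H-2$, dynamic PG faces a bandit in which every wrong action has value $1/2-\rho\Delta_h/C$ and the right action has value $1/2-\rho D_{h+1}$.

At epoch $H-2$ the right action is better by $\gamma=\rho\Delta_{H-2}/C\le(4/C)^{H-3}$. One gradient step increases the difference between its logit and any other logit by at most $\eta_{H-2}\gamma$. Under the stated budget this difference stays at most $1$. Hence $x_{H-2}\le e/(e+1)<3/4$.

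Now let $1\le h\le H-3$ and suppose that $x_{h+1}\le3/4$. Then $D_{h+1}\ge\Delta_{h+1}/4=\Delta_h/C$, so at epoch $h$ the right action is no better than the wrong ones. Gradient ascent never raises its logit and never lowers theirs. Thus $x_h\le1/A\le1/2$, however long this epoch is trained.

By induction $x_1\le1/2$, and so $D_1\ge1/8$. Whatever is played at epoch $0$, the error is at least $\rho\min\{\Delta_0,D_1\}\ge1/16$. ∎
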